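# One Distribution Defeats Every Additive Noise: Noise-Trained Voting versus Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether random noise can replace adversarial training when the data are infinite and the classifier is unrestricted. We study defenses that train on additively perturbed examples and predict by a majority of $m$ evaluations, each under the noise used in its training. For $\ell_p$ attacks of radius $\varepsilon$ in high dimension $d$, we construct one distribution and one attack on which every such defense has error at least $1/2-\eta$. The noise laws are arbitrary and may be tuned to the distribution. Yet adversarial error $\eta$ is attainable on this distribution at a radius larger than $\varepsilon$ by a factor of order $(d/\log(m/\eta))^{\max\{1/2,1/p\}}$. For fixed $m$ and small fixed $\eta$, the dependence on $d$ is optimal. For general norms we determine it up to logarithmic factors. Without test-time noise the answer changes: the rescalings of one specially built density approach every weighted optimum of accuracy and robustness, for every balanced, compactly supported problem with distinct classes.

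## 1. Introduction

Adversarial training (Madry et al., 2018) solves a maximization problem at each training example, and this problem is usually intractable. Adding random noise to the example costs almost nothing. It is therefore important to know how much of the benefit of adversarial training noise can deliver.

Deng & Tian (2019) give an encouraging answer for linear classification of two spherical Gaussians. In their analysis, varying the amount of training noise moves the decision hyperplane through the whole accuracy-robustness trade-off. They conjecture that some artificially designed defenses approach adversarial training as the data become infinite, and they propose extending data-randomized training beyond their model.

An essential feature of their proposal is that the noise is tuned to the data. A negative answer must therefore fix the distribution first and then defeat all noise laws. This includes anisotropic, heavy-tailed and discrete laws, and laws designed with knowledge of the labels. We give such an answer for noise-augmented training followed by a vote over noisy copies of the input, which is the form used in randomized smoothing. Our findings are as follows.

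- There is a distribution on which giving up a small fraction $\eta$ of accuracy buys adversarial error $\eta$, while no noise-trained vote of size at most $m$ does appreciably better than a coin flip. For small constant $\eta$ and constant $m$, this holds even if the vote faces an attack that is weaker by a factor of order $\sqrt d$ for $\ell_2$ and $\ell_\infty$, and of order $d$ for $\ell_1$. The factor depends on $m$ only through $\log m$.

- These orders are attained by noise chosen without seeing the data. For every norm, a fixed Gaussian is optimal up to logarithmic factors. In the worst case, tuning the noise gains essentially nothing.

- If no noise is added at test time, a tuned density can encode any desired classifier. The conjecture of Deng & Tian then holds literally for all balanced, compactly supported problems with distinct classes. However, every bounded density that is fixed in advance, including its scale, fails almost completely on some high-dimensional problem.

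The first item is the main result. The third shows that tuned noise has real power, which the proof of the first has to exclude.

## 2. Related Work

Randomized smoothing certifies the robustness of a vote over noisy inputs (Lecuyer et al., 2019; Li et al., 2019; Cohen et al., 2019). Our upper bound uses the change-of-measure argument of these works.

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove dimension-dependent limits on smoothing, most notably for $\ell_p$ with $p>2$. These limits concern certificates that must be valid for every base classifier with given vote probabilities. They leave open that the classifier produced by training is much more robust than its certificate. We bound the actual error of the trained classifier, so no improvement in certification can avoid our bound. Our bound also applies to $\ell_2$ and $\ell_1$.

Gao et al. (2020), Mohapatra et al. (2021) and Pal & Sulam (2023) study the loss of standard accuracy caused by noise augmentation and smoothing. Głuch & Urbanke (2020) give a distribution on which Gaussian smoothing ruins a suitably chosen accurate base classifier. In our setting the defender chooses the noise after the distribution, and the base classifier is optimal or nearly optimal for that noise.

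Ashtiani et al. (2023) compare a learner attacked at one radius with the best classifier at a larger radius, and we adopt this comparison. They show that training and voting with noise succeeds at a constant ratio of radii, given exponentially many samples, if the optimal adversarial error is zero. Our result shows that this breaks down once the optimal error is a small constant, even with infinite data.

Sanyal et al. (2021) show that fitting rare mislabeled examples causes adversarial vulnerability. Our construction uses this mechanism. The new point is that no additive noise can hide the rare examples while preserving the labels of the others.

## 3. A Gap Between Noise and Adversarial Training

### 3.1. One Distribution Defeats Every Noise

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with closed unit ball $B$, and let $|\cdot|$ be the Euclidean norm. Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$. Classifiers are Borel maps to $\{\pm1\}$, and $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive absolute constants.

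**Definition 1 (Errors).** A possibly randomized classifier $F$ has standard error and adversarial error
$$\beta(F)=\Pr[F(x)\ne y],\qquad \tilde\beta_\varepsilon(F)=\mathbb E_{(x,y)\sim P}\sup_{\|v\|\le\varepsilon}\Pr[F(x+v)\neq y].$$
The attacker does not see the randomness of $F$.

**Definition 2 (Noise-Trained Voter).** Let $\nu$ be any Borel probability measure on $\mathbb R^d$, and let $b\in[-1,1]$. With $\delta\sim\nu$ independent of $(x,y)\sim P$, put
$$\mathcal L_{\nu,b}(f)=\mathbb E\,[(b-y)f(x+\delta)].$$
A classifier $f$ is *$\tau$-trained* for $(\nu,b)$ if $\mathcal L_{\nu,b}(f)$ is within $\tau$ of the infimum over all classifiers.

For $b=0$ this is data-randomized training with the zero-one loss. Other values of $b$ reweight the classes. An exact minimizer is $\operatorname{sign}(\mathbb E[y\mid x+\delta]-b)$.

**Definition 3 (Noise-Trained Vote).** Let $m$ be odd and let $f_j$ be $\tau$-trained for $(\nu_j,b_j)$, $j=1,\dots,m$. The corresponding *$\tau$-trained vote of size $m$* is
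$$F(x)=\operatorname{majority}\big(f_1(x+\delta_1),\dots,f_m(x+\delta_m)\big),$$
where the $\delta_j\sim\nu_j$ are independent.

Randomized smoothing with $m$ Monte Carlo samples is the case of identical voters. The definition also allows ensembles with different noise laws.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Consider the $\ell_p$ norm, $1\le p\le\infty$. Let $\varepsilon>0$, $0<\eta\le1/10$ and $m\ge1$, and suppose that*
$$R:=c\left(\frac d{\log(m/\eta)}\right)^{\max\{1/2,\,1/p\}}\ge1 .\tag{1}$$
*Then there are a finitely supported distribution $P$, with balanced classes and deterministic labels, and an attack $v(x)$ with $\|v(x)\|\le\varepsilon$, such that:*

*(a) some classifier has $\tilde\beta_{R\varepsilon}\le\eta$;*

*(b) every $\tau$-trained vote $F$ of size at most $m$, with $\tau\le(c\eta/m)^7$, satisfies*
$$\tilde\beta_\varepsilon(F)\ge\Pr[F(x+v(x))\ne y]\ge\tfrac12-\eta .$$

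The proof is in Appendices A.1–A.5. Both $P$ and the attack are fixed before the noise is chosen. For constant $\eta$ and polynomially many votes, the Euclidean gap is still of order at least $\sqrt{d/\log d}$.

The distribution consists of well-separated centres with random labels. Each centre has one light outlier of the opposite label next to it, and the attack moves the centre onto its outlier. If the noise keeps these two points distinguishable, training has no reason to give the outlier the label of the centre. If the noise confuses them, a random-walk estimate forces it to spread over many centres, and it erases their labels. A concentration argument shows that tuning the noise to the labels does not escape this alternative.

### 3.2. The Size of the Gap

For a general norm, let $g$ be a standard Gaussian vector and $B_2^d$ the Euclidean unit ball. Define
$$\Gamma=\min\{\mathbb E\|Tg\|:\ T\text{ linear},\ B\subseteq T(B_2^d)\}.$$
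This is the size of the smallest Gaussian whose covariance ellipsoid contains all unit attacks. A factorization constant of this type was used for vector balancing by Dadush et al. (2018).

**Theorem 2.** *Theorem 1 holds for every norm on $\mathbb R^d$ if (1) is replaced by*
$$R:=\frac{c\,\Gamma}{\log(m/\eta)\,(\log d)^{5/2}}\ge1 .$$

The next result gives the corresponding upper bounds.

**Theorem 3.** *Let $\varepsilon>0$, $0<\eta\le1/10$ and $0<\zeta<1$. Choose $R$ in one of two ways.*

*(i) For any norm, $R=4\Gamma$.*

*(ii) For $\ell_p$, $R=C_{p,\zeta}\,(d/\log(1/\eta))^{\max\{1/2,1/p\}}$. Here we assume $\log(1/\eta)\le d$, and $\log(1/\eta)\le\sqrt d$ if $p=\infty$.*

*Then there is a noise law $\nu$, independent of $P$ and Gaussian in case (i), with the following property. If some classifier has $\tilde\beta_{R\varepsilon}\le\eta$ on $P$, then every vote whose voters are $\eta$-trained for $(\nu,0)$ has*
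$$\tilde\beta_\varepsilon\le7\eta^{1/4}+\zeta .$$

Theorems 2 and 3 are proved in Appendices A.5 and A.6. For $m\le1/\eta$, the radii in Theorem 1 and Theorem 3(ii) agree up to a factor depending only on $p$ and $\zeta$. Measured against the optimal robust classifier, noise thus loses as much for $\ell_2$ as for $\ell_\infty$, and it loses most for $\ell_1$.

## 4. Consequences for the Accuracy-Robustness Trade-off

Section 4.1 compares defenses on the distribution of Theorem 1. Section 4.2 considers training with noise and predicting without it. The proofs are in Appendix B.

### 4.1. Different Defense Strategies

**Standard and Adversarial Training.** Table 1 lists the errors at radius $\varepsilon$. For every $\lambda\ge0$, the optimum of $\beta+\lambda\tilde\beta_\varepsilon$ is at most $(1+\lambda)\eta$. Every vote covered by Theorem 1 has objective at least $\lambda(1/2-\eta)$.

*Table 1. Errors on the distribution of Theorem 1.*

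| Strategy | Standard error | Adversarial error |
|---|---|---|
| Standard training | $0$ | $1$ |
| Adversarial training | $\le\eta$ | $\le\eta$ |
| Noise-trained vote of size $\le m$ | depends on the noise | $\ge 1/2-\eta$ |

**Purification.** Diffusion purification adds noise, draws a denoised input and classifies it (Nie et al., 2022; Xiao et al., 2023). Call it *ideal* if the denoised input is drawn from the exact posterior of the clean input and is classified by a standard optimal classifier.

**Corollary 4.** *On the distributions of Theorems 1 and 2, the majority of an odd number, at most $m$, of independent ideal purifications has $\tilde\beta_\varepsilon\ge1/2-\eta$. This holds for every choice of additive noise.*

### 4.2. Training Without Test-Time Noise

For a bounded noise density $\varphi$, the canonical result of data-randomized training is
$$f_\varphi(z)=\operatorname{sign}\mathbb E[\,y\,\varphi(z-x)].$$
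Write $\varphi_\sigma(z)=\sigma^{-d}\varphi(z/\sigma)$.

**Proposition 5.** *For each $d$ there is one bounded density $\varphi$ with the following property. Let $P$ be compactly supported, with balanced classes and distinct class-conditional laws. Then for every norm, every $\varepsilon>0$ and every $\lambda\ge0$,*
$$\inf_{\sigma>0}\,(\beta+\lambda\tilde\beta_\varepsilon)(f_{\varphi_\sigma})=\inf_f\,(\beta+\lambda\tilde\beta_\varepsilon)(f),$$
*where $f$ ranges over all deterministic classifiers.*

So a single randomization parameter reaches the weighted optima far beyond the Gaussian model. This is not a usable defense. The density stores candidate classifiers in very small fluctuations, and the scale selects one of them. Theorem 1 shows that no encoding of this kind survives a vote of moderate size under the training noise. Without tuning, prediction without noise also fails.

**Proposition 6.** *For every bounded density $\varphi$, every norm and every $\varepsilon>0$, there is a balanced, compactly supported $P$ on which some classifier has $\tilde\beta_\varepsilon\le0.95^d$, while $\beta(f_\varphi)\ge1-C\cdot0.95^d$.*

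## 5. Conclusion

Even with infinite data, noise-trained votes of polynomial size lose a polynomial factor in the $\ell_p$ attack radius relative to adversarial training, in the worst case and for every additive noise. For fixed vote size and small fixed error level, the factor is of order $d^{\max\{1/2,1/p\}}$.

The lower bound assumes that the noise is independent of the example, that each voter is tested under its training noise, and that training is nearly optimal among all classifiers. It does not cover input-dependent noise, restricted model classes, adversarially trained voters, or infinitely many votes. Our hard distribution also has a very large support. Whether an efficiently learnable distribution can defeat all noise laws remains open.

## A. Proofs for the Gap Between Noise and Adversarial Training

### A.1. The Construction

In the lower bounds we rescale so that $\varepsilon=1$. Put
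$$\kappa=c_0\eta/m,\qquad K=\kappa^{-5},$$
where $c_0\in(0,1)$ is a small absolute constant chosen in A.4. Both lower bounds follow from one criterion.

**Proposition 7.** *Let $R\ge1$. Consider a lattice of rank $k$ in $\mathbb R^d$, and let $\Lambda$ be its set of points of norm at most $2R$. Let $\mu$ be a symmetric probability measure on its nonzero points of norm at most $1$. Suppose that, for some even $t\ge2$,*
$$|\Lambda|\cdot\max_a\mu^{*t}(a)\le\kappa^{7t}.\tag{2}$$
*Then the conclusions of Theorem 1 hold for this $R$ and all $\tau\le\kappa^7$.*

We prove this in A.1–A.4. Identify the lattice with $\mathbb Z^k$ through a basis, and let $s_0$ bound the absolute values of the coordinates of the points in the support of $\mu$. Let $D$ be an integer that is sufficiently large in terms of the data above.

Choose a maximal subset of $\{0,\dots,D-1\}^k$ whose points have mutual distances greater than $2R$. By maximality it has at least $D^k/|\Lambda|$ points. After discarding at most one, we have *centres* $x_1,\dots,x_N$ with
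$$N\text{ even},\qquad N\ge D^k/(2|\Lambda|).$$

Draw uniform signs $y_i$ and steps $v_i\sim\mu$, all independently. The *outliers* are $o_i=x_i+v_i$. Let $P$ give mass $(1-\eta)/N$ to $(x_i,y_i)$ and mass $\eta/N$ to $(o_i,-y_i)$. These $2N$ inputs are distinct, since $R\ge1$ and $v_i\neq0$.

The balls $x_i+RB$ are disjoint. A classifier equal to $y_i$ on each $x_i+RB$ has $\tilde\beta_R\le\eta$, which is (a). The attack moves $x_i$ to $o_i$ and leaves all other points fixed.

Consider a vote with at most $m$ voters, indexed by $j$. Let $\Psi$ be the multilinear extension of majority. On the cube with coordinates in $[-1,1]$, it is nondecreasing and $1$-Lipschitz in each coordinate. Define
$$g_{ij}=\mathbb E f_j(o_i+\delta_j),\qquad g_i=(g_{ij})_j,\qquad \operatorname{Corr}=\frac1N\sum_iy_i\Psi(g_i).$$
The error of the vote under the attack is at least
$$(1-\eta)(1-\operatorname{Corr})/2.\tag{3}$$

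Let $\Delta_j=\mathcal L_{\nu_j,b_j}(f_j)-\inf\mathcal L_{\nu_j,b_j}$. Our goal is to bound $\operatorname{Corr}$ in terms of the $\Delta_j$, for all noise laws at once.

We use two published results.

- **Noise stability** (Peres, 2004). Let $s$ be a linear threshold function on $\{\pm1\}^N$, with any threshold. Let $y$ be uniform, and obtain $y'$ by resampling each coordinate independently with probability $\alpha$. Then $\Pr[s(y)\neq s(y')]\le C\sqrt\alpha$.

- **Vector contraction** (Maurer, 2016). Let $f$ range over a finite set. Let $\psi_i(f)\in\mathbb R$ and $\phi_i(f)\in\mathbb R^m$ satisfy $|\psi_i(f)-\psi_i(f')|\le|\phi_i(f)-\phi_i(f')|$. For independent uniform signs $\xi_i,\xi_{ij}$,
$$\mathbb E\max_f\sum_i\xi_i\psi_i(f)\le\sqrt2\,\mathbb E\max_f\sum_{i,j}\xi_{ij}\phi_i(f)_j .$$

### A.2. Noise Fixed Before the Labels

For finitely supported laws $\nu_j$ on $\mathbb Z^k$ and thresholds $b_j$, set
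$$Z=\max_{(f_j)}\Big[\operatorname{Corr}-2\kappa^{-6}\sum_j\Delta_j\Big].$$
The maximum is over arbitrary classifiers. Only finitely many of their values matter.

**Lemma 8.** *If the $(\nu_j,b_j)$ do not depend on the labels and steps, then $\mathbb EZ\le Cm\kappa$.*

*Proof.* In Steps 1 and 2 we consider one voter and omit $j$. Put
$$w_i(z)=(1-\eta)\nu(z-x_i)-\eta\nu(z-o_i),$$
$$W(z)=\sum_i\big[(1-\eta)\nu(z-x_i)+\eta\nu(z-o_i)\big],$$
$$U(z)=\frac1N\Big(\sum_iy_iw_i(z)-bW(z)\Big).$$
Then $\mathcal L_{\nu,b}(f)=-\sum_zf(z)U(z)$, and hence
$$\Delta=\sum_z\big(|U(z)|-f(z)U(z)\big).\tag{4}$$

Give the pair $(i,z)$ the weight $\nu(z-o_i)/N$. The weights sum to one. Let $M(z)=\sum_i\nu(z-o_i)$. Call the pair

- *diffuse* if $\nu(z-o_i)\le M(z)/K$;
- *confused* if it is not diffuse and $\nu(z-x_i)\ge\frac\eta2\nu(z-o_i)$;
- *exposed* otherwise.

This classification does not depend on the labels. For each $z$, at most $K$ pairs are not diffuse.

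**Step 1: confused pairs have expected total weight at most $7\kappa$.**

Write $\delta=z-o_i$, so that $z-x_i=\delta+v_i$. Partition $\mathbb Z^k$ into a grid of cubes $Q$ of side $D'=\lfloor D/4k\rfloor$. A random translate of the grid separates $\delta$ from $\delta+v$ with probability at most $ks_0/D'\le\kappa$. Fix a translate for which this bound holds when $\delta\sim\nu$ and $v\sim\mu$ are independent. The pairs with $\delta$ and $\delta+v_i$ in different cubes then have expected weight at most $\kappa$.

Let $\theta=1/(K^2|\Lambda|)$. For a given cube $Q$, the number of possible points $z=o_i+\delta$ with $\delta\in Q$ is at most
$$(D+2s_0+D')^k\le2D^k\le4|\Lambda|N .$$
So the non-diffuse pairs with $\delta\in Q$ and $\nu(\delta)<\theta\nu(Q)$ have weight at most $4|\Lambda|K\theta\,\nu(Q)$. The sum over $Q$ is $4/K\le4\kappa$.

Every remaining confused pair satisfies, for some $Q$ with $\nu(Q)>0$,
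$$\delta,\ \delta+v_i\in Q,\qquad \nu(\delta)\ge\theta\nu(Q),\qquad\nu(\delta+v_i)\ge\tfrac\eta2\nu(\delta).\tag{5}$$
Let $h=\sqrt{\nu/\nu(Q)}$ on the set $\{\delta\in Q:\nu(\delta)\ge\eta\theta\nu(Q)/2\}$, and let $h=0$ elsewhere. Then
$$\|h\|_2\le1,\qquad \|h\|_1^2\le|\operatorname{supp}h|\le2K^2|\Lambda|/\eta .$$
Under (5) we have $\nu(\delta)\le\nu(Q)\sqrt{2/\eta}\,h(\delta)h(\delta+v_i)$. The expected weight of these pairs is therefore at most $\nu(Q)\sqrt{2/\eta}\,\langle h,\mu*h\rangle$.

Convolution with $\mu$ is self-adjoint on $\ell^2(\mathbb Z^k)$, and $t$ is even. We apply the standard bound on small-set expansion by return probabilities. The spectral theorem, Hölder's inequality and (2) give
$$\langle h,\mu*h\rangle\le\langle h,\mu^{*t}*h\rangle^{1/t}\le\big(\|h\|_1^2\max\mu^{*t}\big)^{1/t}\le(2K^2/\eta)^{1/2}\kappa^7 .$$
Summing over $Q$ gives expected weight at most $2K\kappa^7/\eta\le2\kappa$. This completes Step 1.

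**Step 2: favouring the centre's label on exposed pairs costs training loss.**

Define
$$s_i(z;y)=\operatorname{sign}\Big(\sum_{l\ne i}y_lw_l(z)-bW(z)\Big).$$
Call an exposed pair *costly* if $f(z)=y_i$ and $s_i(z;y)=-y_i$. For such a pair,
$$Nf(z)U(z)\le w_i(z)\le-\tfrac\eta2\nu(z-o_i).$$
Its weight is thus at most $(|U(z)|-f(z)U(z))/\eta$. There are at most $K$ costly pairs for each $z$. By (4), their total weight is at most $K\Delta/\eta\le\kappa^{-6}\Delta$.

**Step 3: decoupling.**

Choose $(f_j)$ attaining $Z$, as a function of the labels and steps. Independently, let $I$ contain each index $i$ with probability $\kappa^2$. Obtain $y'$ from $y$ by resampling the labels in $I$. Then
$$\mathbb E\operatorname{Corr}=\frac1{\kappa^2N}\,\mathbb E\sum_{i\in I}y_i\Psi(g_i).$$
Using the classification and the functions $s_{ij}$ that belong to voter $j$, define
$$g'_{ij}=\sum_{z:\,(i,z)\text{ diffuse}}\nu_j(z-o_i)f_j(z)+\sum_{z:\,(i,z)\text{ not diffuse}}\nu_j(z-o_i)\,s_{ij}(z;y').$$
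These numbers lie in $[-1,1]$. Since $\Psi$ is monotone and Lipschitz,
$$y_i\Psi(g_i)\le y_i\Psi(g_i')+\sum_j\big(y_i(g_{ij}-g'_{ij})\big)_+ .$$

The $j$th term of the last sum is at most $2\sum_z\nu_j(z-o_i)$, where $z$ ranges over the points for which $(i,z)$ is confused, is costly, or has $s_{ij}(z;y)\ne s_{ij}(z;y')$. This upper bound is independent of the event $i\in I$, because $s_{ij}$ ignores coordinate $i$. By noise stability, the last of the three conditions has probability at most $C\kappa$ given the steps. Steps 1 and 2 now yield
$$\mathbb E\operatorname{Corr}\le\frac1{\kappa^2N}\mathbb E\sum_{i\in I}y_i\Psi(g'_i)+Cm\kappa+2\kappa^{-6}\sum_j\mathbb E\Delta_j.\tag{6}$$

**Step 4: diffuse pairs cannot predict the labels.**

Condition on the steps, on $I$ and on $y'$. The signs $(y_i)_{i\in I}$ are still independent and uniform, and the second sum in $g'_{ij}$ is fixed. Bound $\sum_{i\in I}y_i\Psi(g_i')$ by its maximum over all $(f_j)$. The function $\Psi$ is $\sqrt m$-Lipschitz in the Euclidean norm, so vector contraction applies. After removing the conditioning, we get
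$$\mathbb E\sum_{i\in I}y_i\Psi(g_i')\le\sqrt{2m}\sum_j\sum_z\mathbb E\Big|\sum_{i\in I:\,(i,z)\text{ diffuse}}\xi_{ij}\,\nu_j(z-o_i)\Big| .$$
Given the steps, the innermost sum has second moment at most $\kappa^2M_j(z)^2/K$. Also $\sum_zM_j(z)=N$. The first term on the right of (6) is therefore at most
$$\frac{\sqrt2\,m^{3/2}}{\kappa\sqrt K}=\sqrt2\,(m\kappa)^{3/2}\le\sqrt2\,m\kappa .$$
Rearranging (6) proves the lemma. ∎

### A.3. Noise Chosen After the Labels

Let $S=\lceil2kD\kappa^{-7}\rceil$.

**Lemma 9.** *For large $D$, the labels and steps can be chosen so that $\sum_iy_i=0$ and*
$$\operatorname{Corr}\le Cm\kappa+2\kappa^{-6}\sum_j\Delta_j\tag{7}$$
*for every odd number, at most $m$, of triples $(\nu_j,b_j,f_j)$ with each $\nu_j$ supported on $\{0,\dots,S-1\}^k$.*

*Proof.* All noisy inputs lie in a set of size $V=(S+D+2s_0)^k$. The ratio $V/N$ stays bounded as $D\to\infty$, and so does $n=\lceil\kappa^{-14}V/N\rceil$. Call $(\nu,b)$ *simple* if $\nu$ is an average of $n$ point masses in $\{0,\dots,S-1\}^k$ and $b\in\kappa^7\mathbb Z\cap[-1,1]$.

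We first reduce to simple pairs by Maurey's sampling argument. Fix the labels, the steps and one triple $(\nu,b,f)$. Let $\hat\nu$ be the empirical law of $n$ independent draws from $\nu$. Replacing $\nu$ by $\hat\nu$ changes each mean $\mathbb Ef(o_i+\delta)$ by at most $n^{-1/2}\le\kappa^7$ in expectation.

Moreover, $U=u*\nu$, where $u(x_i)=(1-\eta)(y_i-b)/N$ and $u(o_i)=-\eta(y_i+b)/N$. Since $\|u\|_2^2\le4/N$,
$$\mathbb E\|u*(\nu-\hat\nu)\|_1\le\sqrt V\,\|u\|_2/\sqrt n\le2\kappa^7 .$$
Rounding $b$ changes $U$ by at most a further $\kappa^7$ in $\ell^1$. By (4), the change in $\Delta$ is at most twice the $\ell^1$ change in $U$.

Some simple pair therefore changes $\operatorname{Corr}-2\kappa^{-6}\sum_j\Delta_j$ by at most $\kappa^7+12\kappa\le13\kappa$. Treating the voters one at a time shows that every $Z$ exceeds the largest $Z$ over simple tuples by at most $13m\kappa$.

Now fix a simple tuple. Changing one pair $(y_i,v_i)$ changes $\operatorname{Corr}$ by at most $2/N$ and each $U$ by at most $4/N$ in $\ell^1$. It changes $Z$ by at most $(2+16m\kappa^{-6})/N\le18\kappa^{-7}/N$. McDiarmid's bounded differences inequality gives
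$$\Pr[Z>\mathbb EZ+\kappa]\le\exp(-\kappa^{16}N/162).$$

There are at most $m(3\kappa^{-7}S^{kn})^m$ simple tuples. This is bounded by a polynomial in $D$, whereas $N\ge D^k/(2|\Lambda|)$. For large $D$, the probability that some simple tuple has $Z>\mathbb EZ+\kappa$ is less than $1/(N+1)$. On the other hand, $\Pr[\sum_iy_i=0]\ge1/(N+1)$. So some balanced outcome has $Z\le\mathbb EZ+\kappa$ for all simple tuples, and Lemma 8 gives (7). ∎

### A.4. Arbitrary Noise

Fix $P$ as in Lemma 9. Let $\nu$ be any Borel probability measure on $\mathbb R^d$, and let $f$ be $\kappa^7$-trained for $(\nu,b)$.

Extend the lattice basis to a basis of $\mathbb R^d$, and use the resulting coordinates. Given $a\in\{0,\dots,S-1\}^k$, put two points in the same *cell* if they differ by a lattice vector and have the same values of $\lfloor(z_l-a_l)/S\rfloor$ for $l\le k$. Each cell is a translate of $\{0,\dots,S-1\}^k$.

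The coordinates of a data point $x$ are at most $2D$ in absolute value. Averaging over $a$ gives a choice for which
$$\Pr[\,x+\delta\text{ and }\delta\text{ lie in different cells}\,]\le2kD/S\le\kappa^7.\tag{8}$$

Let $\omega$ be the cell of $\delta$, and let $\nu^\omega$ be the conditional law of $\delta$ given $\omega$. Let $f^\omega$ be the sign of the function $U$ associated with $(\nu^\omega,b)$. It minimizes $\mathcal L_{\nu^\omega,b}$ and depends measurably on $\omega$.

Consider the classifier that, on input $z$, applies $f^\omega$ with $\omega$ the cell of $z$. By (8), its loss under $\nu$ is at most $\mathbb E_\omega\min\mathcal L_{\nu^\omega,b}+4\kappa^7$. Since $\mathcal L_{\nu,b}(f)=\mathbb E_\omega\mathcal L_{\nu^\omega,b}(f)$, we obtain
$$\mathbb E_\omega\big[\mathcal L_{\nu^\omega,b}(f)-\min\mathcal L_{\nu^\omega,b}\big]\le5\kappa^7.\tag{9}$$

Apply this to each voter of a $\kappa^7$-trained vote, and condition on the cells $\omega_j$. The noises remain independent of one another and of the data. Translating a noise law and its voter by the same vector changes neither $\operatorname{Corr}$ nor $\Delta_j$. So (7) applies to the conditioned vote. Averaging over the cells and using (9) gives
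$$\operatorname{Corr}\le(C+10)\,m\kappa .$$

Choose $c_0\le1/(C+10)$. Then $\operatorname{Corr}\le\eta$, and (3) is at least $(1-\eta)^2/2\ge1/2-\eta$. This proves Proposition 7. ∎

### A.5. Choosing the Lattice

Condition (2) remains true when $R$ decreases. Put $w=\lceil28\log_2(1/\kappa)\rceil$, so that $w\le C\log(m/\eta)$.

**Lemma 10.** *Let $u_1,\dots,u_k$ be linearly independent, with $k\ge2w$. Suppose that at most $2^{k/8}$ of their integer combinations have norm at most $r$. Suppose also that every signed sum of $w$ distinct $u_i$ has norm at most $s$. Then (2) can be satisfied with $R=r/(2s)$.*

*Proof.* Let $t$ be the largest even integer with $tw\le k$. Then $t\ge2$ and $tw\ge k/2$. Use the lattice generated by the vectors $u_i/s$, so that $|\Lambda|\le2^{k/8}\le2^{tw/4}$.

Split $tw$ of the generators into $w$ blocks of size $t$. A step of $\mu$ takes one uniformly random signed generator from each block, independently, and adds them. The step is nonzero and has norm at most $1$.

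In each block, $t$ steps of $\mu$ give a simple random walk of length $t$ on $\mathbb Z^t$. By Cauchy–Schwarz, its most likely endpoint is $0$. A return to $0$ requires a pairing of the steps into opposite pairs. Its probability is thus at most $(t-1)!!\,(2t)^{-t/2}\le2^{-t/2}$. Hence
$$|\Lambda|\max\mu^{*t}\le2^{tw/4}\,2^{-tw/2}\le\kappa^{7t}.\qquad∎$$

*Proof of Theorem 1.* Summing $e^{-\theta\|a\|_1}$ over $\mathbb Z^d$ shows that, for $q,\theta>0$,
$$\#\{a\in\mathbb Z^d:\|a\|_1\le qd\}\le\big(e^{\theta q}\coth(\theta/2)\big)^d.\tag{10}$$

Let $p\le2$. With $q=1/100$ and $\theta=4$, the right side of (10) is at most $2^{d/8}$. Integer vectors satisfy $\|a\|_1\le\|a\|_p^p$. So Lemma 10 applies to the standard basis with $r=(d/100)^{1/p}$ and $s=w^{1/p}$. For small $c$, assumption (1) ensures that $d\ge2w$ and $R\le r/(2s)$.

Let $p>2$. Use the lattice $d^{-1/p}\mathbb Z^d$, with $\mu$ uniform on $d^{-1/p}\{\pm1\}^d$. The integer coordinates of a point of $\Lambda$ satisfy $\|a\|_1\le2Rd$. Apply (10) with $q=2R$ and $\theta=1/q$, and use $\coth x\le1+1/x$. For $R\ge1$ this gives $|\Lambda|\le(14R)^d$. Also $\max\mu^{*t}\le t^{-d/2}$ for even $t$.

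Let $t$ be the largest even integer not exceeding $d/(7\log(1/\kappa))$. For small $c$, assumption (1) gives $t\ge2$ and $R\le\sqrt t/(14e)$. The left side of (2) is then at most $e^{-d}\le\kappa^{7t}$.

In both cases Proposition 7 completes the proof. ∎

For general norms we follow the duality and restricted invertibility approach of Dadush et al. (2018), adapted to counting lattice points. We use three standard results.

- **Gaussian K-convexity** (Pisier, 1989). Let $\phi(g)$ take values in a $d$-dimensional normed space, and let $A=\mathbb E[\phi(g)g^\top]$. Then the $L^2$ norm of $Ag$ is at most $C\log d$ times that of $\phi(g)$.

- **Sudakov's inequality** (see Pisier, 1989). If the points of a finite set $E$ have mutual Euclidean distances at least $\rho$, then $\rho\sqrt{\log|E|}\le C\,\mathbb E\max_{z\in E}\langle z,g\rangle$.

- **Restricted invertibility** (Spielman & Srivastava, 2012). Suppose that $\sum_ip_iz_iz_i^\top=\lambda I_j$ for a finite probability vector $(p_i)$. Then some $\max\{1,\lfloor j/4\rfloor\}$ of the $z_i$ satisfy $|\sum a_iz_i|\ge\frac12\sqrt{j\lambda}\,|a|$ for all coefficients $a$. The published statement has equal weights. General weights follow by repeating vectors and taking a limit, and the case $j<4$ follows by taking traces.

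**Lemma 11.** *For every norm there are $k\ge1$ and linearly independent $u_1,\dots,u_k\in B$ such that at most $2^{k/8}$ of their integer combinations have norm at most $r=c\,\Gamma/(\log d)^{5/2}$.*

*Proof.* Change coordinates so that $T=I$ attains $\Gamma$. Then $\max_{u\in B}|u|=1$. Let $\phi(g)$ be the gradient of the norm at $g$. It exists almost surely and has dual norm $\|\phi(g)\|_*=1$. Put $A=\mathbb E[\phi(g)g^\top]$. Then $\operatorname{tr}A=\Gamma$, and $A$ is symmetric because $\mathbb E\|Og\|$ is constant over rotations $O$.

For symmetric $H$ and $s\downarrow0$,
$$\mathbb E\|(I+sH)g\|=\Gamma+s\operatorname{tr}(HA)+o(s),$$
$$\max_{u\in B}|(I+sH)^{-1}u|=1-s\min_{u\in B,\,|u|=1}u^\top Hu+o(s).$$
By minimality, the product of these two quantities is at least $\Gamma$. Thus $\operatorname{tr}(HA)/\Gamma\ge\min u^\top Hu$ for every $H$. By separation of convex sets,
$$\Sigma:=A/\Gamma=\sum_ip_iu_iu_i^\top$$
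for a finite probability vector $(p_i)$ and Euclidean unit vectors $u_i\in B$. K-convexity gives $\mathbb E\|\Sigma g\|_*\le C(\log d)/\Gamma$.

The eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $\Sigma$ sum to one. Hence $j\lambda_j\ge1/(1+\log d)$ for some $j$. In an eigenbasis, let $Y$ be diagonal with entries $\sqrt{\lambda_j/\lambda_l}$ for $l\le j$ and zero otherwise. Then $Y=\Sigma J/\lambda_j$ for a Euclidean contraction $J$. Therefore
$$\mathbb E\|Yg\|_*\le\frac{C\log d}{\Gamma\lambda_j},\qquad\sum_ip_i(Yu_i)(Yu_i)^\top=\lambda_jI_j .$$

Restricted invertibility selects $k\ge j/8$ of the $u_i$. They are linearly independent, and $Y$ maps their integer combinations to points at mutual distances at least $\frac12\sqrt{j\lambda_j}$. Combinations of norm at most $r$ are mapped into $rY(B)$. By Sudakov's inequality, the logarithm of their number is at most
$$\frac{Cr^2(\log d)^2}{\Gamma^2\,j\lambda_j^3}\le C'k\,\frac{r^2(\log d)^5}{\Gamma^2}.$$
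A small enough $c$ gives the claim. ∎

*Proof of Theorem 2.* Take the vectors and the radius $r$ of Lemma 11. We have $r<k$, since otherwise all $3^k$ combinations with coefficients in $\{-1,0,1\}$ would be counted. If the constant in Theorem 2 is small enough, then $1\le R\le r/(2w)$. In particular $k>2w$. Apply Lemma 10 with $s=w$, and then Proposition 7. ∎

### A.6. The Upper Bound

*Proof of Theorem 3.* Put $L=\log(1/\eta)$. It suffices to find $\nu$ such that
$$\Pr[\|\delta\|>R\varepsilon]\le\eta,\qquad \Pr[\delta+v\in E]\le2\eta^{-1/4}\nu(E)^{1/2}+\zeta/2\tag{11}$$
for all Borel sets $E$ and all $\|v\|\le\varepsilon$.

Indeed, the first condition gives the reference classifier error at most $2\eta$ under noise. An $\eta$-trained voter then has error at most $3\eta$ under noise. Apply the second condition at each example, and average using Jensen's inequality. The voter, evaluated with noise, has adversarial error at most $2\sqrt3\,\eta^{1/4}+\zeta/2$. At each input, a majority errs with probability at most twice the average error probability of its voters. This gives $\tilde\beta_\varepsilon\le7\eta^{1/4}+\zeta$.

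By Cauchy–Schwarz, the second condition in (11) holds whenever the likelihood ratio of $\delta+v$ to $\delta$ has second moment at most $e^{L/2}$. In that case neither the factor $2$ nor the term $\zeta/2$ is needed.

*Any norm.* Let $T$ attain $\Gamma$, and take $\delta=\sigma Tg$ with $\sigma^2=2\varepsilon^2/L$. The second moment is $\exp(|T^{-1}v|^2/\sigma^2)\le e^{L/2}$. The map $g\mapsto\|Tg\|$ has Lipschitz constant at most $\sqrt{\pi/2}\,\Gamma$. By Gaussian concentration, with probability at least $1-\eta$,
$$\|\delta\|\le\sigma\Gamma(1+\sqrt{\pi L})\le4\Gamma\varepsilon .$$

*The case $1\le p\le2$.* Take the density proportional to $\exp(-\|z\|_p^p/\sigma^p)$, with $\sigma^p=4\varepsilon^p/L$. Clarkson's inequality gives
$$\|z\|_p^p+\|z-2v\|_p^p\le2\|z-v\|_p^p+2\|v\|_p^p .$$
So the second moment is at most $\exp(2\|v\|_p^p/\sigma^p)\le e^{L/2}$. Also $\mathbb E\exp(\|\delta\|_p^p/2\sigma^p)=2^{d/p}$, whence $\Pr[\|\delta\|_p^p>4d\sigma^p]\le e^{-d}\le\eta$. Thus $R=(16d/L)^{1/p}$ suffices.

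*The case $2<p<\infty$.* Start with $\sigma g$, where $\sigma^2=2\varepsilon^2d^{1-2/p}/L$. Its likelihood ratio has second moment at most $e^{L/2}$, and $\mathbb E\|\sigma g\|_p\le\varepsilon\sqrt{2pd/L}$. Put $r_0=(4/\zeta)\,\varepsilon\sqrt{2pd/L}$.

Let $\nu$ be the law of $\sigma g$ conditioned on the ball of radius $r_0+\varepsilon$. This ball has probability at least $3/4$, and $\nu(\|\delta\|_p>r_0)\le\zeta/4$. If $\|\delta\|_p\le r_0$, then $\delta+v$ lies in the ball. Applying Cauchy–Schwarz to the part of $E$ inside the ball gives (11) with $R=1+r_0/\varepsilon$.

*The case $p=\infty$.* Let the coordinates of $\delta/(R\varepsilon)$ be independent, with density $\rho(z)\propto(1-z^2)^3$ on $[-1,1]$. Put $h=1/R$, where $h^2=c\zeta L/d$, and let $J=[-1+2h,1-2h]$.

A coordinate shifted by $a$, with $|a|\le h$, falls outside $J$ with probability at most $Ch^4$. On $J$ we have $|\rho(z-a)-\rho(z)|\le Ch(1-|z|)^2$. Expanding the square gives
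$$\int_J\frac{\rho(z-a)^2}{\rho(z)}\,dz\le1+Ch^2 .$$
For small $c$, the second moment restricted to $J^d$ is at most $e^{Cdh^2}\le e^{L/2}$. The probability of falling outside $J^d$ is at most $Cdh^4\le\zeta/2$, since $L\le\sqrt d$. This proves (11). ∎

## B. Proofs for the Different Defense Strategies

**Table 1.** A classifier with zero standard error labels every centre and outlier correctly. Each of these points is within $\varepsilon$ of a point with the opposite label, so the adversarial error is $1$. The other rows follow from Theorem 1 and the inequality $\beta\le\tilde\beta_\varepsilon$.

**Proof of Corollary 4.** Given the noisy input $z$, ideal purification outputs $+1$ with probability $(1+\mathbb E[y\mid z])/2$. So does the exactly trained voter $\operatorname{sign}(\mathbb E[y\mid z]-b)$ when $b$ is uniform on $[-1,1]$. Attacked inputs are atoms of $P$, so the choice of version of the posterior does not matter. The attack is the same for all votes. We may therefore average Theorem 1(b) over independent thresholds $b_j$. ∎

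**Proof of Proposition 5.** We build the density in the manner of classical universal functions. Let $h_1,h_2,\dots$ list the polynomials with rational coefficients that vanish at $0$, each infinitely often. Choose $r_j,a_j>0$ recursively so that:

- the balls $B_j=\{|z|\le jr_j\}$ decrease to $\{0\}$;
- $|h_j(z/r_j)|\le1/j$ on $B_{j+1}$;
- on $B_j$, the quantity $a_j|h_j(z/r_j)|$ is at most $1/2$, and at most $a_i/i$ for every $i<j$.

Let $\psi(z)=1+a_jh_j(z/r_j)$ on $B_j\setminus B_{j+1}$. Let $\psi(0)=1$, and let $\psi=0$ outside $B_1$. Let $\varphi$ be $\psi$ normalized to have integral one. By construction,
$$\Big|\frac{\psi(r_jz)-1}{a_j}-h_j(z)\Big|\le\frac2j\qquad(|z|\le j).\tag{12}$$

Fix $P$, and define $\mathcal Ah(z)=\mathbb E[y\,h(z-x)]$. Since the classes are balanced, $\mathcal A$ annihilates constants.

We claim that $\mathcal A$ maps the space of polynomials onto itself. By Taylor's formula, $\mathcal A=\sum_lq_l(\partial)$, where $q_l(\xi)=\mathbb E[y\,(-x\cdot\xi)^l]/l!$. Distinct compactly supported laws differ in some moment, so there is a first nonzero $q_l$. The operator $q_l(\partial)$ maps homogeneous polynomials of degree $n+l$ onto those of degree $n$. Indeed, its adjoint for the inner product $\langle h,h'\rangle=(h(\partial)h')(0)$ is multiplication by $q_l$, which is injective. The later terms of $\mathcal A$ lower the degree further. The claim follows by induction on $n$.

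Now fix a classifier $f$ and $\zeta>0$. For $s=\pm1$, choose compact sets
$$K_s\subseteq\{f=s\},\qquad K_s'\subseteq\{x:f\equiv s\text{ on }x+\varepsilon B\},$$
each missing at most $\zeta$ of the class-$s$ mass of the set containing it. The sets $E_s=K_s\cup(K'_s+\varepsilon B)$ are compact and disjoint. Any classifier equal to $s$ on $E_s$, for both $s$, has objective at most that of $f$ plus $2(1+\lambda)\zeta$.

By the Weierstrass theorem and the claim, there is a polynomial $h$ with $s\,\mathcal Ah\ge2$ on $E_s$ for both $s$. After subtracting a constant and perturbing the coefficients, we may assume that $h$ is in our list and that $s\,\mathcal Ah\ge1$ on $E_s$.

Take $j>2$ with $h_j=h$, so large that $|z-x|\le j$ for all $z\in E_1\cup E_{-1}$ and all $x$ in the support of the data. Let $\sigma=1/r_j$. By (12), $f_{\varphi_\sigma}=s$ on $E_s$. Letting $\zeta\to0$ proves the proposition. ∎

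**Proof of Proposition 6.** We use a cloud of points and one central point, a configuration similar to that of Głuch & Urbanke (2020), and we adapt the cloud to the noise.

The quantity $A=\sup_{s>0}s^2\operatorname{vol}\{\varphi>s\}$ is positive and finite. Choose $s$ and a bounded set $E\subseteq\{\varphi>s\}$ with $s^2\operatorname{vol}(E)\ge A/2$. Let $r$ be the radius of a Euclidean ball with the same volume as $E$. The symmetric decreasing rearrangement of $\varphi$ is then at most $\sqrt2\,s\,(r/|z|)^{d/2}$.

Let $x,x'$ be independent and uniform on $E$, and let $u,u'$ be independent and uniform on $B_2^d$. Two unit balls with centres at distance $t$ intersect inside a ball of radius $\sqrt{1-t^2/4}$. The Riesz rearrangement inequality therefore gives
$$\mathbb E\varphi(x-x')\le\sqrt2\,s\,\mathbb E|u-u'|^{-d/2}\le\sqrt2\,s\,d\int_0^2t^{d/2-1}(1-t^2/4)^{d/2}\,dt\le Cs\cdot0.9^d .$$
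The last step uses $\max_{0\le t\le2}t(1-t^2/4)<0.77<0.9^2$.

Put $\eta=0.95^d$. Give mass $1-\eta$ and label $+1$ to the uniform law on $E$. Give mass $\eta$ and label $-1$ to the origin. Let $P$ be the equal mixture of this distribution and its translate by a vector $a$, with the labels of the translate reversed. Then $P$ is balanced. For large $|a|$, a classifier that is constant near each copy has $\tilde\beta_\varepsilon\le\eta$.

At $x\in E$, twice the score that defines $f_\varphi$ is at most
$$\mathbb E_{x'}\varphi(x-x')+\eta\varphi(x-a)-\eta s .$$
Since $\varphi$ is integrable, $\mathbb E\varphi(x\pm a)\to0$ as $|a|\to\infty$. For large $|a|$, Markov's inequality shows that the score is negative on $E$ except with probability at most $C\cdot0.9^d/\eta\le C\cdot0.95^d$. The same argument, with signs reversed, applies to the translated copy. Hence $\beta(f_\varphi)\ge1-C\cdot0.95^d$. ∎
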